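\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,enumerate}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\MD}{MD}
\DeclareMathOperator{\Imp}{Imp}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\stmt}[2]{\par\vspace{3mm}\noindent\textbf{#1.} {\it #2}\par\vspace{3mm}}
\newcommand{\prf}[1]{\par\vspace{3mm}\noindent\textbf{#1.} }
\newcommand{\done}{\hfill$\square$\par}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

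\title{\bf The Exchange Rate between\\ Missing Values and Cellwise Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cellwise robust methods clean a case by flagging its suspicious cells and imputing them as if they were missing. We determine the worst-case price of not knowing which cells are outlying. The $p$ regressors have a known mean and any known nonsingular covariance matrix, and may be skewed. Any $k$ given cells are all contaminated with probability at most $\eps^k$, and the outlying values are arbitrary. We divide the absolute error of each cleaned cell by its root mean squared error under best linear imputation when a fraction $\delta$ of the cells is missing at random. We construct a flagging rule for which the expected average of these ratios is at most 13 whenever $300\sqrt{\eps\log p}\le\delta\le1$. If the ratios are capped at $\tau\ge2$ then $p$ can be replaced by $\min(p,\tau)$, which removes the dimension. For small $\eps$, $\delta\le1/2$ and $\min(p,\tau)\ge\eps^{-16}$ this rate is optimal over all methods, up to a constant. When the cells are contaminated independently it is optimal up to a factor of order $\sqrt{\log(1/\eps)}$. The same rate appears in out-of-sample prediction. The main tool is a sharper form of the fractional Kahn--Kalai theorem for the union of two dependent random sets. The rule takes exponential time, so it serves as a benchmark for practical methods.
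\end{abstract}

\section{Introduction}\label{sec:intro}

The cells of a data matrix can be missing, and they can be wrong. A missing cell announces itself, and we can estimate its value from the other cells of the same case. A wrong cell does not. The second kind of damage is described by the cellwise outlier model of \citet{alqallaf}.

Most cellwise robust methods reduce the second problem to the first. They flag the suspicious cells, set them to missing, and impute them. Examples are DDC \citep{DDC} and cellMCD \citep{cellMCD}; see \citet{review} for a survey. The cellLTS regression method of \citet{cellLTS} cleans the regressors in this way, without using the response. It then applies the same cleaning to new cases, so that it can predict from inputs that contain outliers and missing values themselves. \citet{cellMR} also clean new cases before predicting.

The guarantee that comes with cellLTS is a breakdown value for its coefficients. It does not tell us how close a cleaned case is to the true one. For missing values the accuracy of imputation is known exactly. So we would like to know whether $\eps$ outliers can always be cleaned about as accurately as $\delta$ missing values can be imputed, and how large $\delta$ has to be for that. We call this $\delta$ the \emph{exchange rate}.

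A toy example shows the difficulty. Suppose that two cells measure the same quantity. If each is missing with probability $\delta$, we lose the quantity with probability $\delta^2$. But a single outlier leaves two conflicting values and no way to choose between them, and that happens with probability about $2\eps$. This suggests a rate of $\sqrt\eps$. In higher dimensions there can be exponentially many competing explanations of a contaminated case, and the outliers can be tuned to support a wrong one. It is then far from clear that any rate works for all covariance matrices.

We show that the exchange rate is of order $\sqrt{\eps\log p}$, where $p$ is the number of regressors. The error is the average absolute error of the cells, each standardized by its root mean squared imputation error, and the positions of the outliers are random in the sense of Section~\ref{sec:model}. The upper bound holds for every known nonsingular covariance matrix and every distribution with that covariance. It does not involve a condition number. It is attained by flagging and imputing, with a new penalty on the flagged set. If the standardized errors are capped, the dimension drops out. For small $\eps$, $\delta\le1/2$, and a dimension and cap of at least $\eps^{-16}$, no method has a better worst-case rate, even for Gaussian data.

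The closest statistical result that we know of is by \citet{kalman}. For stable and observable linear dynamical systems with outliers at random times, they construct a polynomial time smoother that competes with an oracle knowing those times. Their bound depends on the parameters of the system. Ours covers any covariance structure, but comes without a fast algorithm. Other work lets an adversary choose the positions. \citet{liu} estimate the mean of data in a subspace, \citet{diak} compare erased and replaced cells when estimating regression coefficients with Gaussian regressors, and \citet{delgosha} classify Gaussian cases with a few altered cells, with matching bounds for diagonal covariance. In coding theory, \citet{hss} derive resistance to random bit flips from resistance to random erasures, for binary linear codes of large enough distance.

Our proof builds on the fragmentation method of \citet{alwz}, \citet{fknp} and \citet{parkpham}. Their results would lead to the rate $\sqrt\eps\,\log p$. To reach the correct rate we prove a new combinatorial inequality.

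Section~\ref{sec:prelim} sets up the model and the imputation benchmark. Section~\ref{sec:method} describes the method and states the results on cleaning, prediction and breakdown. Section~\ref{sec:penalty} presents the combinatorial inequality, and Section~\ref{sec:concl} lists what remains open. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{The contamination model}\label{sec:model}

The clean case is a random vector $x\in\R^p$ with $p\ge2$, mean $\mu$ and nonsingular covariance matrix $\Sigma$. We assume nothing else about its distribution. We write $[p]=\{1,\ldots,p\}$, $\Omega=\Sigma^{-1}$ and $\|v\|_\Omega^2=v^\top\Omega v$. The set $T_\delta\subseteq[p]$ contains each cell independently with probability $\delta$.

For $\eps>0$, a random set $S\subseteq[p]$ is called \emph{$\eps$-spread} if
\begin{equation}\label{eq:spread}
 \Prob(A\subseteq S)\le\eps^{|A|}\qquad\mbox{for all }A\subseteq[p].
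\end{equation}
The independent pattern $T_\eps$ of \citet{alqallaf} is $\eps$-spread. So is a uniformly drawn set of $k\le\eps p$ cells, and so are stratified versions of it.

The set $M$ of missing cells is distributed as $T_\eta$, where $\eta=0$ is allowed. Given $M$, the set $S$ of contaminated cells is $\eps$-spread. We observe $M$ and the values $z_j$ for $j\notin M$, where
\[
 z_j=x_j\qquad\mbox{for all }j\notin M\cup S .
\]
The values in $S$ are arbitrary, and may be chosen with full knowledge of $(x,M,S)$. The sets $M$ and $S$ may depend on $x$. A \emph{cleaner} is any estimator $\hx$ of $x$ based on the observations. It may use $\mu$, $\Sigma$ and $\eps$.

\subsection{Imputing missing values}\label{sec:imput}

For a set $A$ of cells, let $\Imp(z;A)$ keep the cells of $z$ outside $A$, and replace those in $A$ by their best linear prediction
\[
 \mu_A+\Sigma_{A,A^c}\,\Sigma_{A^c,A^c}^{-1}\,(z_{A^c}-\mu_{A^c}).
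\]
This is the imputation used by cellLTS. It minimizes $\|u-\mu\|_\Omega^2$ over all $u$ that agree with $z$ outside $A$. The minimum is the squared Mahalanobis distance of the retained cells, which we denote by $\MD^2(z;A)$.

For fixed $A$, the error $x-\Imp(x;A)$ has covariance matrix $C_A$, which equals $(\Omega_{A,A})^{-1}$ on $A\times A$ and zero elsewhere. When cells are missing completely at random at rate $\delta\in(0,1]$, the mean squared error of cell $j$ is therefore
\[
 s_j^2(\delta):=\E\,(C_{T_\delta})_{jj}.
\]
For Gaussian data no imputation method does better. Note that $s_j(\delta)$ can be far below the standard deviation of $x_j$. If all cells measure the same standard normal factor, with independent noise of variance $\sigma^2$, then $s_j^2(\delta)\le2\sigma^2+\delta^p$.

We evaluate a cleaner in these units. For a cap $2\le\tau\le\infty$ its risk is
\begin{equation}\label{eq:risk}
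 R_{\delta,\tau}(\hx):=\frac1p\sum_{j=1}^p\E\min\Big\{\frac{|\hx_j-x_j|}{s_j(\delta)},\,\tau\Big\}.
\end{equation}
This does not depend on the units of the variables. Imputing at missing rate $\delta$, without any outliers, has risk at most 1.

\section{Methodology}\label{sec:method}

\subsection{Cleaning a case}\label{sec:clean}

The method is driven by a loss function $\cL(v)\ge0$ of the error $v=\hx-x$, with $\cL(0)=0$ and at most linear growth. For the risk \eqref{eq:risk} we take
\begin{equation}\label{eq:loss}
 \cL(v)=\sum_{j=1}^p\min\{|v_j|/s_j(\delta),\tau\}.
\end{equation}

\noindent\textbf{Step 1.} Constructing the penalty. This step uses $M$ but not the observed values.
\begin{enumerate}[(a)]
\item For each $A\subseteq[p]$, compute
\begin{equation}\label{eq:f}
 f(A):=\sup\big\{\cL(v)-\tfrac12\|v\|_\Omega^2\;:\;v_j=0\mbox{ for }j\notin A\big\}.
\end{equation}
This measures the damage that can be hidden in the cells of $A$ without making the case look unusual. It is finite, nonnegative and increasing in $A$.
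\item Put $\pen(B):=\sum_{A\subseteq B}q_A$, where the coefficients $q_A\ge0$ minimize $\sum_{A}q_A\,\eps^{|A|}$ under the constraints
\begin{equation}\label{eq:LP}
 \pen(B)+\pen(B')\ge f(M\cup B\cup B')\qquad\mbox{for all }B,B'\subseteq[p].
\end{equation}
\end{enumerate}

\noindent\textbf{Step 2.} Flagging and imputing.
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item Flag the set $\hS$ that minimizes $\MD^2(z;M\cup B)+\pen(B)$ over all $B\subseteq[p]$. Ties are broken by a fixed rule.
\item Return $\hx=\Imp(z;M\cup\hS)$.
\end{enumerate}

Step 2 has the same form as the cleaning in cellLTS. There, the Mahalanobis distance is accompanied by a log-determinant and a charge for each flagged cell. Here we charge for \emph{groups} of cells. The constraint \eqref{eq:LP} says that two cheap explanations of the same data can never hide much damage together.

\subsection{The exchange rate}\label{sec:rate}

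Throughout we put $Q:=\min(p,\tau)$, and logarithms are natural.

\stmt{Theorem 1}{In the model of Section~\ref{sec:model}, suppose that
\[
 4\eta+300\sqrt{\eps\log Q}\;\le\;\delta\;\le\;1 .
\]
Then the cleaner of Section~\ref{sec:clean} with loss \eqref{eq:loss} satisfies $R_{\delta,\tau}(\hx)\le13$.}

For $\tau=\infty$ this is the rate $\sqrt{\eps\log p}$. For finite $\tau$ the result holds in any dimension. When $\eta=0$ we may take $\tau=\exp\{\delta^2/(300^2\eps)\}$, provided this is at least 2. For every $t\le\tau$, the expected fraction of cells with an error above $t\,s_j(\delta)$ is then at most $13/t$.

The proof uses $\mu$ and $\Sigma$ only as inputs of the method. If we plug in estimates from independent training data and compute the $s_j(\delta)$ from these, the conditional risk is at most $11+(2/p)\E\|x-\widehat\mu\|^2_{\widehat\Omega}$.

The next result shows that the rate cannot be improved by any method.

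\stmt{Theorem 2}{There is an absolute constant $\eps_0>0$ with the following property. Let $\eta=0$, $\eps\le\eps_0$, $Q\ge\eps^{-16}$ and
\begin{equation}\label{eq:below}
 0<\delta\le\min\Big\{\frac12,\;\frac17\sqrt{\frac{\eps\log Q}{\lambda}}\Big\},
\end{equation}
where $\lambda=1$ or $\lambda=\log(1/\eps)$. Then there are a Gaussian $x\in\R^p$ and a contamination, with an $\eps$-spread set $S$ independent of $x$, for which every cleaner has $R_{\delta,\tau}(\hx)\ge Q^{1/3}$. For $\lambda=\log(1/\eps)$ we can take $S$ distributed as $T_\eps$.}

In this range, changing $\delta$ by a constant factor thus takes the worst-case risk from 13 to a power of $Q$. In particular, the largest cap that can be attained in all dimensions is $\exp\{\Theta(\delta^2/\eps)\}$ when $C\sqrt{\eps\log(1/\eps)}\le\delta\le1/2$ for a large constant $C$. For independently contaminated cells the two bounds on $\delta$ differ by a factor of order $\sqrt{\log(1/\eps)}$.

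Theorem 2 is about the worst covariance matrix. For each individual one, an outlier costs at least as much as two missing values.

\stmt{Proposition 1}{Let $x$ be Gaussian, $\eta=0$ and $\eps\le1/2$. There is a contamination with $S$ distributed as $T_\eps$ and independent of $x$, for which every cleaner satisfies
\[
 \E|\hx_j-x_j|\ge2^{-1/2}\,\E|\Imp(x;T_{2\eps})_j-x_j|\qquad\mbox{for all }j,
\]
where $T_{2\eps}$ is independent of $x$.}

\subsection{Computing out-of-sample predictions}\label{sec:pred}

Now let the response be $y=\alpha+\beta^\top x+\mbox{noise}$, with given coefficients and $\beta\ne0$. If regressors are missing at rate $\delta$, imputing them recovers $\alpha+\beta^\top x$ with mean squared error $t^2(\delta):=\E\,\beta^\top C_{T_\delta}\beta$. For a contaminated new case we run the method with the loss $\cL(v)=\sqrt p\,|\beta^\top v|/t(\delta)$, and predict $\hy=\alpha+\beta^\top\hx$.

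\stmt{Proposition 2}{(i) If $\eta+53\sqrt{\eps\log p}\le\delta\le1$, then
$\E|\hy-\alpha-\beta^\top x|\le4\sqrt p\;t(\delta)$.\\
(ii) Under the conditions of Theorem 2 with $\tau=\infty$, there are a Gaussian $x$, a vector $\beta$ and a contamination as in that theorem, for which every predictor $\hy$ has
$\E|\hy-\alpha-\beta^\top x|\ge\exp(p^{1/3})\,t(\delta)$.}

So the same rate separates a polynomial loss of accuracy from a stretched exponential one. We do not claim that the factor $\sqrt p$ is optimal.

\subsection{Breakdown}\label{sec:bdv}

Theorem 1 requires a small $\eps$. If we let $\delta$ be close to 1, a comparison with missing values remains possible up to 50\% of outliers, but not at 50\%.

\stmt{Proposition 3}{Let $\eta=0$ and $2\le\tau<\infty$.\\
(i) If $\eps<1/2$ and $1-1/(2\tau^3)\le\delta<1$, then for every $p$, $\mu$ and $\Sigma$ there is a cleaner with $R_{\delta,\tau}(\hx)\le7/(1-2\eps)$ throughout the model of Section~\ref{sec:model}.\\
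(ii) If $\eps=1/2$ and $0<\delta<1$, then there are a dimension $p$, a Gaussian $x$ and a contamination for which every cleaner has $R_{\delta,\tau}(\hx)\ge\tau/3$.}

The cleaner in (i) is a different one. It fits a subspace to the cells with a bounded loss.

\section{More about the penalty}\label{sec:penalty}

The error of the cleaner vanishes outside $M\cup S\cup\hS$. The flagged set $\hS$ depends on the outliers in a complicated way, but the linear program \eqref{eq:LP} lets us avoid studying it. By duality, the optimal penalty is controlled by $\E f(M\cup S\cup S')$, where $S$ and $S'$ are two $\eps$-spread sets with the worst possible dependence. Such a duality between spread sets and fractional covers goes back to \citet{talagrand}.

It remains to compare $S\cup S'$ with an independent pattern. For an increasing function $f$ on the subsets of $[p]$ and an integer $m\ge0$, we write $f_m(A):=\max_{|B|\le m}f(A\cup B)$.

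\stmt{Theorem 3}{Let $S$ and $S'$ be $\eps$-spread subsets of $[p]$ with any joint distribution. Let $m\ge0$ and $N\ge1$ be integers with $2^N(m+1)>p$, and let $31\sqrt{\eps N}\le\gamma\le1$. Then every increasing $f\ge0$ satisfies
\[
 \E f(S\cup S')\le2.5\,\E f_m(T_\gamma).
\]}

For $m=0$ it suffices to take $\gamma$ of order $\sqrt{\eps\log p}$. The example in the proof of Theorem 2 shows that this order is needed. In comparison, the set $S\cup S'$ is $2\sqrt\eps$-spread, so the fractional Kahn--Kalai theorem of \citet{fknp} applies to it at a rate of order $\sqrt\eps\,\log p$.

As in \citet{parkpham}, we reveal $T_\gamma$ in $N$ rounds and halve an uncovered fragment in each round. The new ingredients are a weighted choice of the fragment and a count in two stages. The first stage hides the fragment among the cells revealed earlier, which have density about $\gamma$. The second moves cells from there to the current round, which has density about $\gamma/N$. This leads to the condition $\gamma\cdot(\gamma/N)\gtrsim\eps$, instead of $(\gamma/N)^2\gtrsim\eps$.

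Allowing $m=\lfloor p/\tau^3\rfloor$ uncovered cells brings the number of rounds down to order $\log\tau$. These cells can affect the imputation of all the others, but only through $m$ dimensions. That is why a cap on the errors removes the dimension.

\section{Conclusion}\label{sec:concl}

We have shown that flagging and imputing can attain the best possible worst-case exchange rate between cellwise outliers and missing values, in the range of Theorem 2. For the standardized absolute error this rate is $\sqrt{\eps\log p}$. The guarantee needs only the mean and covariance of the regressors, so it covers skewed data, and it applies to new cases as well as to training cases.

Several questions remain. The linear program and the search in step (c) have exponential size, and we do not know whether a polynomial time method can match them. The guarantee is not claimed for the cellMCD objective. Our constants are large and were not optimized. For independently contaminated cells, the factor $\sqrt{\log(1/\eps)}$ between Theorems 1 and 2 is open. Finally, for non-Gaussian data one could ask for a comparison with nonlinear imputation.

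\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Proofs}

\subsection{The union of two spread sets}

\prf{Proof of Theorem 3}
By integrating over the level sets of $f$, we may assume that $f$ is the indicator of an increasing family $\cF$. Then $f_m$ is the indicator of a family $\cF_m\supseteq\cF$. The case $m\ge p$ is trivial, so let $m<p$ and take $N$ as small as possible. The numbers $\ell_i:=p\,2^{-(i-1)}$ then satisfy $\ell_N\ge1$ and $\ell_N/2<m+1$. Write $U=S\cup S'$.

\medskip\noindent\emph{Essential sets.}
For disjoint sets $O$ and $W$ with $O\cup W\in\cF$, put
\[
 \kappa(O,W):=\min\{|G\cap W|\;:\;G\in\cF,\;G\subseteq O\cup W\}.
\]
We call $J\subseteq O$ \emph{$r$-essential} for $(O,W)$ if
\begin{equation}\label{eq:ess}
 |G\cap W|\ge\kappa(O,W)+r\,|J\setminus G|\qquad\mbox{for all }G\in\cF\mbox{ with }G\subseteq O\cup W.
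\end{equation}
A subset of an $r$-essential set is $r$-essential. The union of two 4-essential sets $J$ and $J'$ is 2-essential, because $|(J\cup J')\setminus G|\le2\max(|J\setminus G|,|J'\setminus G|)$.

\medskip\noindent\emph{The rounds.}
Let $\xi_1,\ldots,\xi_p$ be i.i.d.\ uniform on $[0,1]$ and independent of $(S,S')$. Put $b=\gamma/(2N)$ and $a_i=\gamma/2+(i-1)b$, and let
\[
 O_i=\{j:\xi_j\le a_i\},\qquad W_i=O_{i+1}\setminus O_i .
\]
Then $O_{N+1}$ is distributed as $T_\gamma$. Suppose that $U\in\cF$, and put $G_0=B_0=U$. For $i=1,\ldots,N$ let $G_i$ minimize
\begin{equation}\label{eq:cost}
 |G\cap W_i|+4\,|G\setminus O_{i+1}|
\end{equation}
over all $G\in\cF$ with $G\subseteq O_{i+1}\cup U$, and put $B_i=G_i\setminus O_{i+1}\subseteq U$. The set $G_{i-1}$ is a competitor and lies in $O_i\cup B_{i-1}$. Hence
\begin{equation}\label{eq:drop}
 |G_i\cap W_i|+4|B_i|\le4|B_{i-1}| .
\end{equation}
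Any $G\in\cF$ inside $O_i\cup B_i\cup W_i$ is also a competitor, with cost $|G\cap W_i|+4|G\cap B_i|$. Therefore $|G\cap W_i|\ge|G_i\cap W_i|+4|B_i\setminus G|$. This says that $\kappa(O_i\cup B_i,W_i)=|G_i\cap W_i|$ and that $B_i$ is 4-essential for $(O_i\cup B_i,W_i)$.

If $|B_N|\le\ell_N/2$ then $|B_N|\le m$, so $O_{N+1}\in\cF_m$. Otherwise there is a first $i\ge1$ with $|B_i|>\ell_i/2$. Call this event $E_i$. On $E_i$ we have $|B_{i-1}|\le\ell_i$, so \eqref{eq:drop} gives $|G_i\cap W_i|\le2\ell_i$. We will show that
\begin{equation}\label{eq:round}
 \Prob(E_i)\le0.7^{\,\ell_i}\,\Prob(T_\gamma\in\cF).
\end{equation}
Since $\ell_i\ge2^{N-i}$ and $\sum_{k\ge0}0.7^{2^k}<1.5$, this yields $\Prob(U\in\cF)\le2.5\,\Prob(T_\gamma\in\cF_m)$, as required.

\medskip\noindent\emph{First stage of the count.}
Fix $i$ and write $\ell=\ell_i$ and $a=a_i$. The pair $(O_i,W_i)$ equals $(O,W)$ with probability
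\[
 \pi(O,W)=a^{|O|}\,b^{|W|}\,(1-a-b)^{p-|O|-|W|}.
\]
Let $\cP$ consist of the disjoint pairs $(O,W)$ with $O\cup W\in\cF$ and $\kappa(O,W)\le2\ell$. On $E_i$ there are a pair $(O,W)\in\cP$ and a set $B\subseteq U$, 4-essential for this pair, with $|B|>\ell/2$ and $(O_i,W_i)=(O\setminus B,W)$. We have $\pi(O\setminus B,W)\le a^{-|B|}\pi(O,W)$ and $4^{|B|}>2^\ell$. With $\theta=4/a$, the union bound and the independence of $U$ and $\xi$ give
\begin{equation}\label{eq:stage1}
 \Prob(E_i)\le2^{-\ell}\sum_{(O,W)\in\cP}\pi(O,W)\;\E H(U),
\end{equation}
where $H(A)$ is the sum of $\theta^{|J|}$ over all $J\subseteq A$ that are 4-essential for $(O,W)$.

Splitting $J\subseteq U$ into $J\cap S$ and $J\setminus S$ shows that
\[
 H(U)\le H(S)H(S')\le\tfrac12H(S)^2+\tfrac12H(S')^2 .
\]
This removes the dependence between $S$ and $S'$. By \eqref{eq:spread},
\[
 \E H(S)^2\le\sum_{J,J'\ \text{4-essential}}\theta^{|J|+|J'|}\eps^{|J\cup J'|}
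 \le\sum_{K\ \text{2-essential}}\big((2\theta+\theta^2)\eps\big)^{|K|},
\]
and likewise for $S'$. As $\theta\ge4$, we have $2\theta+\theta^2\le24/a^2$.

\medskip\noindent\emph{Second stage of the count.}
We move $K$ from $O$ to $W$, using $\pi(O,W)=(a/b)^{|K|}\pi(O\setminus K,W\cup K)$. This turns \eqref{eq:stage1} into
\begin{equation}\label{eq:stage2}
 \Prob(E_i)\le2^{-\ell}\sum_{(O,W)\in\cP}\;\sum_{K\ \text{2-essential}}\pi(O\setminus K,W\cup K)\,\zeta^{|K|},
\end{equation}
where $\zeta=24\eps/(ab)\le96\,\eps N/\gamma^2<1/10$.

Fix a disjoint pair $(O',W')$ with union in $\cF$, and fix a set $G^*$ attaining $\kappa(O',W')$. Consider a term of \eqref{eq:stage2} with $(O\setminus K,W\cup K)=(O',W')$, which is determined by $K$. By \eqref{eq:ess}, every $G\in\cF$ inside $O\cup W$ satisfies
\[
 |G\cap W'|=|G\cap W|+|K|-|K\setminus G|\ge\kappa(O,W)+|K|+|K\setminus G| .
\]
On the other hand, a set $G$ attaining $\kappa(O,W)$ has $|G\cap W'|\le\kappa(O,W)+|K|$. It follows that $K\subseteq G^*\cap W'$ and that $|G^*\cap W'|=\kappa(O,W)+|K|\le2\ell+|K|$. So there are at most $\binom{\lfloor2\ell\rfloor+k}{k}$ such terms with $|K|=k$. Since $\ell\ge1$,
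\[
 \sum_{k\ge0}\binom{\lfloor2\ell\rfloor+k}{k}\zeta^k=(1-\zeta)^{-\lfloor2\ell\rfloor-1}\le(10/9)^{3\ell}\le1.4^{\,\ell}.
\]
Finally, the $\pi(O',W')$ add up to $\Prob(O_{i+1}\in\cF)\le\Prob(T_\gamma\in\cF)$. This proves \eqref{eq:round}.
\done

\subsection{Upper bounds}

\stmt{Lemma 1}{Let $m$, $N$ and $\gamma$ be as in Theorem 3, with $\eta+\gamma\le1$. For any loss $\cL$, the cleaner of Section~\ref{sec:clean} satisfies
\[
 \E\cL(\hx-x)\le2.5\,\E f_m(T_{\eta+\gamma})+2\,\E\|x-\mu\|_\Omega^2 ,
\]
where $f$ is given by \eqref{eq:f}. The last term equals $2p$.}

\prf{Proof}
Take $\mu=0$. Since $x$ agrees with $z$ outside $M\cup S$, step (c) gives
\[
 \|\hx\|_\Omega^2+\pen(\hS)\le\MD^2(z;M\cup S)+\pen(S)\le\|x\|_\Omega^2+\pen(S).
\]
The error $v=\hx-x$ vanishes outside $M\cup S\cup\hS$, and $\frac12\|v\|_\Omega^2\le\|\hx\|_\Omega^2+\|x\|_\Omega^2$. By \eqref{eq:f} and \eqref{eq:LP},
\begin{equation}\label{eq:pointwise}
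 \cL(v)\le\pen(S)+\pen(\hS)+\|\hx\|_\Omega^2+\|x\|_\Omega^2\le2\pen(S)+2\|x\|_\Omega^2 .
\end{equation}

Now fix $M$. By \eqref{eq:spread}, $\E[\pen(S)\mid M]\le\sum_Aq_A\eps^{|A|}$, which is the value of the linear program. That program is feasible and bounded. So its value is the maximum of $\sum_{B,B'}\nu(B,B')f(M\cup B\cup B')$ over all $\nu\ge0$ with
\[
 \sum_{B,B'}\nu(B,B')\big(1_{A\subseteq B}+1_{A\subseteq B'}\big)\le\eps^{|A|}\qquad\mbox{for all }A\subseteq[p].
\]
We may take $\nu$ symmetric. The constraint for $A=\emptyset$ shows that $2\nu$ has mass at most 1. Adding the remaining mass at $(\emptyset,\emptyset)$ gives the joint distribution of two $\eps$-spread sets. Theorem 3, applied to the function $f(M\cup\cdot\,)$, therefore yields
\[
 2\,\E[\pen(S)\mid M]\le2.5\,\E[f_m(M\cup T_\gamma)\mid M],
\]
with $T_\gamma$ independent of $M$. The set $M\cup T_\gamma$ is an independent pattern with rate at most $\eta+\gamma$, and $f_m$ is increasing. Taking expectations in \eqref{eq:pointwise} ends the proof.
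\done

\medskip
From here on $\rho(t):=\min(|t|,\tau)$, which is even, subadditive and 1-Lipschitz. We also put $m=\lfloor p/\tau^3\rfloor$, so that $m=0$ when $\tau=\infty$. We need two standard facts.

The first is the contraction inequality in the form of \citet{meir}. If the $\sigma_j$ are independent random signs and $c$ is any real function on a set $V$ of vectors, then
\begin{equation}\label{eq:contr}
 \E\sup_{v\in V}\Big[\sum_j\sigma_j\rho(v_j)+c(v)\Big]\le\E\sup_{v\in V}\Big[\sum_j\sigma_jv_j+c(v)\Big].
\end{equation}

The second concerns a subspace $V\subseteq\R^p$ of dimension at most $m$, where $m\ge1$. The sets $\{j:u_j>1\}$ with $u\in V$ form a class of VC dimension at most $m$ \citep{dudley}, so there are at most $(ep/m)^m$ of them \citep{sauer}. Hence the class $\cD(V)$ of all sets $\{j:|u_j|>t\}$ with $u\in V$ and $t>0$ has at most $(ep/m)^{2m}$ members. Writing $\rho(u_j)=\int_0^\tau1_{|u_j|>t}\,dt$, we obtain for all $u\in V$ and all real numbers $c_j$ that
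\begin{equation}\label{eq:layer}
 \sum_jc_j\,\rho(u_j)\le\tau\max_{D\in\cD(V)}\sum_{j\in D}c_j .
\end{equation}
Moreover, $t\log(e/t)$ increases on $(0,1]$ and $m/p\le\tau^{-3}$, so
\begin{equation}\label{eq:num}
 \tau\sqrt{pm\log(ep/m)}\le p\sqrt{(1+3\log\tau)/\tau}\le1.25\,p .
\end{equation}

\stmt{Lemma 2}{For the loss \eqref{eq:loss} and $m=\lfloor p/\tau^3\rfloor$ we have $\E f_m(T_{\delta/4})\le4.1\,p$.}

\prf{Proof}
Rescale the variables so that all $s_j(\delta)=1$. Then $\E\tr C_{T_\delta}=p$ and $\cL(v)=\sum_j\rho(v_j)$. We write $\R^W$ for the space of vectors that vanish outside $W$.

First draw $W=T_\delta$, give its cells independent random signs $\sigma_j$, and let $T_{\delta/2}$ be the cells with a plus sign. A vector $v$ that vanishes outside $T_{\delta/2}$ has $\cL(v)=\sum_{j\in W}\sigma_j\rho(v_j)$. By \eqref{eq:contr},
\[
 \E[f(T_{\delta/2})\mid W]\le\E\Big[\sup_{v\in\R^W}\Big(\sum_{j\in W}\sigma_jv_j-\tfrac12\|v\|_\Omega^2\Big)\,\Big|\,W\Big]=\tfrac12\tr C_W .
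\]
Thus $\E f(T_{\delta/2})\le p/2$, which settles the case $m=0$.

For $m\ge1$ we repeat the construction one level down. Let $W=T_{\delta/2}$, give its cells fresh signs $\sigma_j$, and let $T=T_{\delta/4}$ be the cells with a plus sign. Suppose that $v$ vanishes outside $T\cup A$, where $|A|=m$. Write $v=w+u$, where $w$ is the $\Omega$-orthogonal projection of $v$ on $\R^W$. Then $\|w\|_\Omega\le\|v\|_\Omega$. The remainder $u$ lies in a subspace $V_A$ of dimension at most $m$ that depends only on $W$ and $A$. For $j\in W\setminus(T\cup A)$ we have $u_j=-w_j$. Therefore
\begin{align*}
 \cL(v)&\le m\tau+\sum_{j\in T}\rho(w_j)+\sum_{j\in T}\rho(u_j)\\
 &=m\tau+\sum_{j\in T}\rho(w_j)+\sum_{j\in W\setminus T}\rho(u_j)+\sum_{j\in W}\sigma_j\rho(u_j)\\
 &\le2m\tau+\cL(w)+\sum_{j\in W}\sigma_j\rho(u_j).
\end{align*}
With \eqref{eq:layer} this gives
\[
 f_m(T)\le2m\tau+f(W)+\tau\max_{D\in\cD}\sum_{j\in D\cap W}\sigma_j ,
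\]
where $\cD$ is the union of the classes $\cD(V_A)$. It depends only on $W$, and has at most $\binom pm(ep/m)^{2m}\le(ep/m)^{3m}$ members. The expected maximum of these sign sums is at most $\sqrt{2p\log|\cD|}$. By \eqref{eq:num}, the last term thus has expectation at most $1.25\sqrt6\,p\le3.1\,p$. Finally $2m\tau\le2p/\tau^2\le p/2$ and $\E f(W)\le p/2$.
\done

\prf{Proof of Theorem 1}
If $\tau<p$ we take $N=\lceil3\log_2\tau\rceil$. If $\tau\ge p$ then $m=0$, and we take $N=\lfloor\log_2p\rfloor+1$. In both cases $2^N(m+1)>p$ and $N\le4\log_2Q$. Hence $\gamma:=31\sqrt{\eps N}\le75\sqrt{\eps\log Q}$, so $\eta+\gamma\le\delta/4$. Lemmas 1 and 2 give $\E\cL(\hx-x)\le10.25\,p+2p<13\,p$.
\done

\prf{Proof of Proposition 2(i)}
For this loss $f(A)=p\,\beta^\top C_A\beta/(2t^2(\delta))$, so $\E f(T_\delta)=p/2$. Take $m=0$ and $N=\lfloor\log_2p\rfloor+1\le2\log_2p$, so that $\gamma:=31\sqrt{\eps N}\le53\sqrt{\eps\log p}$. Lemma 1 gives $\E\cL(\hx-x)\le3.25\,p$, which implies the claim.
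\done

\prf{Proof of Proposition 3(i)}
Take $\mu=0$ and $s_j(\delta)=1$. For $W=T_\delta$, the sum $|W^c|/((1-\delta)p)+(\tr C_W)/p$ has mean 2. So there is a fixed set $W$ with $|W^c|\le m$ and $\tr C_W\le2p$. Write $x=u+w$ with $u=\Imp(x;W)$. Then $u$ lies in a fixed subspace $V$ of dimension at most $m$, and $\E\|w\|_1\le\sqrt2\,p$. If $m=0$ the cleaner $\hx=0$ suffices, so assume $m\ge1$.

Let $\hx\in V$ minimize $\sum_j\rho(z_j-\hx_j)$ to within $p/10$, and put $\Delta=\hx-u\in V$. The difference $\rho(z_j-\hx_j)-\rho(z_j-u_j)$ is at least $\rho(\Delta_j)-2|w_j|$ for $j\notin S$, and at least $-\rho(\Delta_j)$ for $j\in S$. Summing over $j$ and using \eqref{eq:layer} with $c_j=1_{j\in S}-\eps$, we find
\[
 (1-2\eps)\sum_j\rho(\Delta_j)\le2\|w\|_1+\frac p{10}+2\tau\max_{D\in\cD(V)}\big(|D\cap S|-\eps|D|\big).
\]
For $h>0$, condition \eqref{eq:spread} and Hoeffding's lemma give
\[
 \E e^{h|D\cap S|}=\sum_{A\subseteq D}(e^h-1)^{|A|}\,\Prob(A\subseteq S)\le\big(1+\eps(e^h-1)\big)^{|D|}\le e^{h\eps|D|+h^2p/8}.
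\]
So the expected maximum is at most $\sqrt{pm\log(ep/m)}$. By \eqref{eq:num} we obtain $(1-2\eps)\E\sum_j\rho(\Delta_j)\le5.5\,p$. The claim follows from $\rho(\hx_j-x_j)\le\rho(\Delta_j)+|w_j|$.
\done

\subsection{Lower bounds}

\stmt{Lemma 3}{Let $x$ be Gaussian, and let $(S,S')$ be an exchangeable pair of random sets, independent of $x$. Obtain $x'$ by redrawing the cells of $x$ in $U=S\cup S'$ from their conditional distribution given the other cells. There is a contamination $z$ with pattern $S$ such that
\[
 \E g\big(\phi(z)-\beta^\top x\big)\ge\tfrac12\,\E g\big(\beta^\top(x-x')\big)
\]
for every estimator $\phi$, every vector $\beta$ and every even subadditive function $g\ge0$. Given $U$, the difference $x-x'$ is $N(0,2C_U)$.}

\prf{Proof}
Put $z_j=x_j$ for $j\notin S$, $z_j=x'_j$ for $j\in S\setminus S'$, and $z_j=\mu_j$ for $j\in S\cap S'$. Swapping $(x,S)$ with $(x',S')$ preserves their joint distribution and does not change $z$. Hence $(x,z)$ and $(x',z)$ have the same distribution, and the inequality follows from subadditivity. The last statement holds because $x_U$ and $x'_U$ are conditionally independent with covariance matrix $(\Omega_{U,U})^{-1}$.
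\done

\prf{Proof of Propositions 1 and 3(ii)}
Draw $U=T_{2\eps}$ and assign each of its cells to $S$ or to $S'$ by a fair coin. Then $S$ is distributed as $T_\eps$. Given $U$, the difference $x_j-x'_j$ is distributed as $\sqrt2$ times the imputation error of cell $j$. Lemma 3 with $g(t)=|t|$ proves Proposition 1.

For $\eps=1/2$ we have $U=[p]$, so $x'$ is independent of $x$. In the one-factor example of Section~\ref{sec:imput}, $s_j(\delta)$ tends to zero as $p\to\infty$ and $\sigma\to0$, whereas $\Var(x_j-x'_j)\ge2$. The lower bound of Lemma 3 with $g(t)=\rho(t/s_j(\delta))$ therefore tends to $\tau/2$.
\done

\prf{Proof of Theorem 2 and Proposition 2(ii)}
We choose $\eps_0$ small, so that $Q$ is as large as needed below. We first build a block of $d$ cells, where $d=\lfloor\sqrt Q\rfloor$ for Theorem 2 and $d=p=Q$ for Proposition 2(ii). In both cases $Q\le4d^2$. Put
\[
 n=\lceil\lambda/\eps\rceil,\qquad r=\lfloor(d-1)/(2n+1)\rfloor .
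\]
Then $n\le2\lambda/\eps\le\eps^{-2}\le Q^{1/8}$. Hence $2n+1\le4d^{1/4}$ and $r\ge d^{3/4}/8$.

\medskip\noindent\emph{The Gaussian model.}
The block has a special cell, labeled 0, which holds a variable $Y\sim N(0,1)$. It also has $r$ bundles of $2n+1$ cells. For each bundle we draw $n$ new independent variables $g_1,\ldots,g_n\sim N(0,r)$. The bundle has $n$ pairs of twin cells, where both cells of pair $i$ hold $g_i$. It also has one single cell, which holds $Y-g_1-\cdots-g_n$. This is additive secret sharing of $Y$. We add independent $N(0,\sigma^2)$ noise to all these cells, with a small $\sigma\in(0,1]$, to make the covariance matrix nonsingular. We take $\lfloor p/d\rfloor$ independent blocks. Any unused cells hold independent standard normal variables.

\medskip\noindent\emph{Missing values do little harm.}
Call a bundle complete if its single cell and at least one cell of each pair are observed. By \eqref{eq:below}, this has probability
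\[
 (1-\delta)(1-\delta^2)^n\ge\tfrac12\exp(-4\delta^2\lambda/\eps)\ge\tfrac12Q^{-4/49}\ge\tfrac12d^{-1/4}.
\]
So with probability at least $1-\exp(-\sqrt d/16)$ some bundle is complete. Adding its $n+1$ shares then predicts $x_0$ with mean squared error $(n+2)\sigma^2$. Since $\Var(x_0)\le2$, we can choose $\sigma$ so small that
\begin{equation}\label{eq:s0}
 s_0(\delta)\le2\exp(-\sqrt d/32)\le1/Q .
\end{equation}

\medskip\noindent\emph{Outliers can block all bundles.}
Say that $U$ blocks a bundle if it contains the single cell or both cells of some pair. Suppose that $U$ contains cell 0 and blocks all $r$ bundles of its block. Each bundle then reveals at most one observation of $Y$ with independent $N(0,r)$ noise. Together these leave a conditional variance of at least $1/2$, so $(C_U)_{00}\ge1/2$.

We construct an exchangeable pair $(S,S')$, independently for each bundle, whose union always blocks that bundle.

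If $\lambda=1$, let $S$ consist of one of the $2n$ twin cells, chosen uniformly, and let $S'$ consist of its twin. This is $\eps$-spread because $n\ge1/\eps$.

If $\lambda=\log(1/\eps)$, let $\nu$ be the distribution of $T_\eps$ on the bundle. Let $\nu_0$ be the point mass at the empty set, and let $\nu_1$ be $\nu$ conditioned on containing the single cell. The empty set has probability $c=(1-\eps)^{2n+1}\le\eps$. Therefore $\nu'=\nu-c\nu_0-c\nu_1$ is a nonnegative measure of mass $1-2c$. It gives no mass to the empty set, and is invariant under swapping all twins. With probability $c$ we take $S=\emptyset$ and $S'\sim\nu_1$, and with probability $c$ we do the reverse. Otherwise we draw $S$ from $\nu'/(1-2c)$ and obtain $S'$ by swapping all twins. Both sets then have distribution $\nu$, and their union blocks the bundle.

Each special or unused cell is put in both $S$ and $S'$ with probability $\eps$, independently of everything else, and otherwise in neither. The resulting $S$ is $\eps$-spread, and is distributed as $T_\eps$ when $\lambda=\log(1/\eps)$.

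\medskip\noindent\emph{Conclusion.}
With probability $\eps$ a given special cell lies in $U=S\cup S'$, and then $x_0-x'_0$ is centered Gaussian with variance at least 1. So $\Prob(|x_0-x'_0|\ge1)\ge0.3\,\eps$. We apply Lemma 3 with $g(t)=\rho(t/s_0(\delta))$. By \eqref{eq:s0} and $\tau\ge Q$, each special cell contributes at least $0.15\,\eps Q$ to the sum in \eqref{eq:risk}. There are at least $p/(2d)$ special cells. For $d=\lfloor\sqrt Q\rfloor$ we thus obtain
\[
 R_{\delta,\tau}(\hx)\ge0.075\,\eps\,Q/d\ge0.075\,Q^{7/16}\ge Q^{1/3},
\]
which proves Theorem 2.

For Proposition 2(ii) there is a single block, and we take $\beta^\top x=x_0$, so that $t(\delta)=s_0(\delta)$. Lemma 3 with $g(t)=|t|$ shows that every predictor has mean absolute error at least $0.15\,\eps\ge0.15\,p^{-1/16}$. By \eqref{eq:s0} with $d=p$, this exceeds $\exp(p^{1/3})\,t(\delta)$.
\done

\end{document}
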